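# Minimal width of the ferromagnetic region around the Nishimori line in Ising spin glasses with correlated disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated disorder may squeeze the ferromagnetic phase of a spin glass onto the Nishimori line and spread the magnetization over an interval. In finite dimensions, Nishimori derived these two anomalies from unproved hypotheses on the Edwards-Anderson model. We determine how far the squeezing can go when his construction is applied to an arbitrary distribution of couplings with ground-state energy $O(N)$, where $N$ is the number of spins. On average along the line, ferromagnetic order survives deviations in temperature smaller than $N^{-1/2}$. It survives deviations much larger than $N^{-1/2}$ if the magnetization distribution has only two delta peaks. We then show that both bounds are optimal by constructing a layered nearest-neighbor model on the square lattice, with bounded real couplings, some of them zero. At low temperature and in roughly square boxes, its ferromagnetic region has width of order exactly $N^{-1/2}$, and every limit of its magnetization distribution on the line has a full interval as its support. No unproved hypothesis is used. Finite-range models attain the same minimal width in every dimension above two.

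## I. Introduction

Gauge symmetry gives exact information on spin glasses along the Nishimori line (NL). One consequence is that the magnetization and the replica overlap have the same distribution there. The magnetization is expected to take only two values, which has been the basis of an argument against replica symmetry breaking on the NL [1].

Nishimori [2] introduced a correlated distribution of disorder for which this expectation may fail. Its magnetization is distributed as the two-temperature overlap of the Edwards-Anderson model. Replica symmetry breaking in the latter model would spread the magnetization over an interval, and temperature chaos [3] would leave ferromagnetism only on the NL. The construction has since been extended to biased disorder [4] and understood as a choice of gauge by an equilibrium configuration [5,6].

The existing evidence for these anomalies comes mainly from mean-field systems. Aronow and Lopatto [7] identified the overlap distribution of the Sherrington-Kirkpatrick model and proved temperature chaos for it. Replica symmetry breaking under Nishimori conditions has been reported for a planted model with a structured signal [8]. In solvable level-crossing models, chaos sets in at temperature differences of order $N^{-1/2}$ [9]. The rigorous lattice example of chaotic temperature dependence in Ref. [10] concerns a different phenomenon, non-convergence at zero temperature. We know of no published proof that a short-range Ising model has long-range order together with vanishing overlap between all distinct temperatures.

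In this paper we ask how narrow the ferromagnetic region around the NL can be. We first prove an inequality that links the two anomalies. If the ground-state energy is $O(N)$, the width is at least of order $N^{-1/2}$ on average along the NL, and this order can be attained only if the magnetization distribution is anomalous. We then construct a two-dimensional model that attains it at all sufficiently low temperatures, and prove both anomalies for that model. Its disorder is specially designed, so the hypotheses on the Edwards-Anderson model itself remain undecided.

The ingredients have a long history. Decorated bonds whose effective sign depends on temperature are classical [11], and decorations were recently used to prove reentrance below the NL [12]. Layered disorder goes back to McCoy and Wu [13], and quasiperiodic couplings of both signs were studied in Ref. [14]. Our proof of order uses a multiscale argument of the kind developed for percolation on stretched lattices [15].

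Section II contains the lower bound and the analysis of the example. Section III discusses the results, and the Appendix proves a lemma on low-temperature order.

## II. Models and their analyses

### A. Problem definition

Consider $N$ Ising spins on a finite graph, with

$$
H_J=-\sum_{\langle ij\rangle}J_{ij}S_iS_j .
$$

Let $Q$ be a distribution of real couplings $J$ with finite second moments, independent of temperature. We draw $J$ from $Q$, draw $\sigma$ from the Gibbs measure of $H_J$ at inverse temperature $\beta_p$, and set $\tau_{ij}=J_{ij}\sigma_i\sigma_j$, as in Refs. [5,6]. Summation over $\sigma$ gives

$$
P(d\tau)=2^N\,\bar Q(d\tau)\,\frac{e^{\beta_p\sum\tau_{ij}}}{Z_\tau(\beta_p)}, \tag{1}
$$

where $Z_\tau$ is the partition function and $\bar Q$ is the average of $Q$ over gauge transformations. The model of Ref. [2] corresponds to independent symmetric couplings $J$.

We study $H_\tau$ at inverse temperature $\beta$. The NL is $\beta=\beta_p$. Let $P_1(x|\beta,\beta_p)$ be the disorder-averaged distribution of the magnetization per spin. The change of variables $S_i\to S_i\sigma_i$ gives the identity of Ref. [2]: $P_1$ is the distribution of the overlap

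$$
R=\frac1N\sum_iS_iS_i'
$$

of two independent replicas of $H_J$ at $\beta$ and $\beta_p$.

From now on, $\langle\cdots\rangle_\beta$ refers to $H_J$ and $[\cdots]$ to $Q$. We measure ferromagnetic order by

$$
m_2(\beta,\beta_p)=\int x^2P_1(x|\beta,\beta_p)\,dx
=\frac1{N^2}\sum_{i,j}\big[\langle S_iS_j\rangle_\beta\langle S_iS_j\rangle_{\beta_p}\big]. \tag{2}
$$

Spin glass order at $(\beta,\beta_p)$ is measured by $m_2(\beta,\beta)$, because the overlap is gauge invariant. The letters $c$ and $C$ denote positive constants independent of the system size.

### B. Lower bound on the width

Let $V(\beta)$ be the variance of $x^2$ under $P_1(x|\beta,\beta)$. We have $V\le1$, and $V\to0$ if this distribution converges to a symmetric pair of delta peaks. Write $E_N=[-\min_SH_J]$.

For a bounded interval $I\subset(0,\infty)$ and $\beta_p\in I$, define

$$
\Delta(\beta_p,\delta)=\sup_{\beta\in I,\ |\beta-\beta_p|\le\delta}
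\big|m_2(\beta,\beta_p)-m_2(\beta_p,\beta_p)\big| .
$$

**Theorem 1.** For every graph and every $Q$ as above,

$$
\int_I\Delta(\beta_p,\delta)\,d\beta_p
\le 2\delta\left(E_N\int_I\sqrt{V(\beta)}\,d\beta\right)^{1/2}. \tag{3}
$$

To prove this, fix $J$ and regard $X=(S_iS_j/N)_{i,j}$ as a unit vector in $\mathbb R^{N^2}$. Two replicas satisfy $X\cdot X'=R^2$. Put $Y=X-\langle X\rangle_\beta$, and let $\Gamma$ be the covariance matrix of $X$ at $\beta$.

For two replicas at $\beta$, the function $Y\cdot Y'$ is obtained by centering $R^2$ in each replica separately. This operation is an orthogonal projection that annihilates constants. Hence

$$
\|\Gamma\|_{\rm op}^2\le\operatorname{tr}\Gamma^2
=\langle(Y\cdot Y')^2\rangle_\beta
\le\langle R^4\rangle_\beta-\langle R^2\rangle_\beta^2 .
$$

The average of the right-hand side over $Q$ is at most $V(\beta)$.

The vector $X_p=\langle X\rangle_{\beta_p}$ has length at most one, so

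$$
\big|\partial_\beta(X_p\cdot\langle X\rangle_\beta)\big|
=\big|\langle(X_p\cdot Y)(H_J-\langle H_J\rangle_\beta)\rangle_\beta\big|
\le\big(\|\Gamma\|_{\rm op}\operatorname{Var}_\beta H_J\big)^{1/2}.
$$

Averaging with Hölder's inequality, we obtain for every $\beta_p$

$$
|\partial_\beta m_2(\beta,\beta_p)|\le[\operatorname{Var}_\beta H_J]^{1/2}\,V(\beta)^{1/4}. \tag{4}
$$

Thus $\Delta(\beta_p,\delta)$ is at most the integral of the right-hand side over $I\cap[\beta_p-\delta,\beta_p+\delta]$. Integration over $\beta_p$ produces a factor of at most $2\delta$. The Cauchy-Schwarz inequality and the identity $\int_0^\infty[\operatorname{Var}_\beta H_J]\,d\beta=E_N$ then give Eq. (3).

Suppose now that $E_N=O(N)$, as in the models of Ref. [2]. Two conclusions follow, with convergence understood in $L^1(I)$.

1. If $\delta=o(N^{-1/2})$, then $\Delta\to0$. Any order present on the NL persists over this distance.
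2. If the magnetization distribution tends to two delta peaks for almost every $\beta_p\in I$ on the NL, then $\Delta\to0$ even for $\delta=\omega_NN^{-1/2}$, with some $\omega_N\to\infty$.

The first conclusion reflects the familiar scale of energy fluctuations [9]. The second says that temperature chaos on this scale requires a non-trivial overlap distribution.

### C. A layered model with minimal width

#### 1. Definition and the main statements

We divide the square lattice into cells

$$
\{3k,3k+1,3k+2\}\times\{2y,2y+1\},\qquad (k,y)\in\mathbb Z^2 .
$$

The site $(3k,2y)$ is called the *terminal* of cell $(k,y)$. The following nearest-neighbor bonds have $J=1$:

- all vertical bonds with first coordinate $3k$;
- the bonds from $(3k,2y)$ to $(3k+1,2y)$ and from $(3k+2,2y)$ to $(3k+3,2y)$;
- the left, top and right sides of the plaquette $\{3k+1,3k+2\}\times\{2y,2y+1\}$.

The bottom side of this plaquette has $J=-a_k$, and all other couplings vanish. See Fig. 1.

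```
|                 |
o     o-----o     o
|     |     |     |
T-----o.....o-----T
|                 |
```

FIG. 1. The bonds between two neighboring terminals T. Solid bonds have coupling $1$, and the dotted bond has coupling $-a_k$.

The distribution $Q$ is specified by

$$
a_k=\eta_ku_k,\qquad u_k=\theta+k\varphi \bmod 1,\qquad \varphi=\frac{\sqrt5-1}{2}. \tag{5}
$$

Here $\theta$ is uniform on $[0,1)$, and the $\eta_k\in\{0,1\}$ are fair coins, independent of each other and of $\theta$. This distribution is invariant and ergodic under translations by whole cells, since it comes from the product of an irrational rotation and a Bernoulli shift.

We take the box of cells $1\le k\le L$, $1\le y\le M$, with free boundaries. It has $N=6LM$ spins.

Define

$$
g(\beta)=\beta^{-1}\operatorname{artanh}(\tanh^3\beta).
$$

With $t=\tanh\beta$, the derivative of $\beta g(\beta)$ is $3t^2/(1+t^2+t^4)$, which increases strictly from $0$ to $1$. Therefore $g'>0$, and $g$ increases from $0$ to $1$.

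**Theorem 2.** For all $\beta,\beta_p>0$ and all $L,M$, the layered model satisfies

$$
m_2(\beta,\beta_p)\le\frac{C}{\sqrt{1+L|g(\beta)-g(\beta_p)|}}, \tag{6}
$$

with an absolute constant $C$. Moreover, there is $\beta_0<\infty$ such that, for each $\beta_p>\beta_0$, the following hold as $L\to\infty$ with a number $q=q(\beta_p)>0$.

(a) If $L\le M\le2L$, then for every positive sequence $\beta_L$,

$$
m_2(\beta_L,\beta_p)\to0
\quad\Longleftrightarrow\quad
\sqrt N\,|\beta_L-\beta_p|\to\infty . \tag{7}
$$

(b) If $L\le M\le2L$, every weak limit point $P_\infty$ of $P_1(x|\beta_p,\beta_p)$ has support exactly $[-q,q]$. As an inequality between measures,

$$
P_\infty(x)\ge c\,\big\{\delta(x-q)+\delta(x+q)+\mathbf 1_{[-q,q]}(x)\big\}. \tag{8}
$$

(c) If $M/L\to\infty$ and $M\le L^2$, then $P_1(x|\beta_p,\beta_p)$ converges to $\frac12\delta(x-q)+\frac12\delta(x+q)$.

Thus there is no ferromagnetic order anywhere off the NL. For $\beta>\beta_0$, the boxes in (a) are ferromagnetic on the NL and have spin glass order on both sides of it.

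Part (a) shows that the first conclusion of Sec. II B is optimal. The second is optimal as well. In part (c) there are two delta peaks, while Eq. (6) destroys the order beyond the scale $1/L=(6M/L)^{1/2}N^{-1/2}$, and $M/L$ may diverge arbitrarily slowly.

#### 2. Reduction to a ferromagnet

We label terminals by $v=(k,y)$ and sum over all other spins. The series and parallel rules give a square-lattice model whose dimensionless vertical and horizontal couplings satisfy

$$
\tanh K_{\rm vert}=t^2,\qquad
\tanh K_k=t^2\tanh\{\beta(g(\beta)-a_k)\}. \tag{9}
$$

The horizontal edges between columns $k$ and $k+1$ form *wall* $k$. We call the wall *active* if $\eta_k=1$. An active wall changes sign when $g(\beta)$ passes $u_k$, whereas an inactive wall is always ferromagnetic.

Set $\xi_1=1$ and $\xi_{k+1}=\xi_k\operatorname{sgn}K_k$, with $\operatorname{sgn}0=1$. The spins $s_v=\xi_kS_v$ form a ferromagnet with couplings $K_{\rm vert}$ and $|K_k|$. This holds on any finite union of cells, because a decoration attached to only one terminal contributes a constant.

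Given the terminals, different cells are independent. A spin $i$ in cell $v$ depends only on $S_v$ and on one neighboring terminal $v'$, which is $(k+1,y)$ or $(k,y+1)$. Spin reversal symmetry gives

$$
\langle S_i\mid\text{terminals}\rangle=\alpha_iS_v+\alpha_i'S_{v'},
\qquad |\alpha_i|+|\alpha_i'|\le1 . \tag{10}
$$

The coefficients are continuous functions of $\beta$ and $a_k$, and $\alpha_i'=0$ if $v'$ is absent.

We need two elementary properties of the $u_k$. First,

$$
|u_j-u_k|\ge\frac1{3|j-k|}\qquad(j\ne k). \tag{11}
$$

Indeed, if $p$ is the integer nearest to $n\varphi$, with $n\ge1$, then

$$
1\le|p^2+pn-n^2|=|p-n\varphi|\,|p+n/\varphi|\le3n|p-n\varphi| .
$$

Second, an open subinterval of $[0,1)$ of length $\gamma$ contains at least $\lfloor r\gamma/6\rfloor$ of any $r$ consecutive values $u_k$. To see this, choose a Fibonacci number $n\in[3/\gamma,6/\gamma]$. There is a $p$ coprime to $n$ with $|\varphi-p/n|<n^{-2}$. Any $n$ consecutive values can therefore be matched, with errors less than $1/n$, to a full grid of spacing $1/n$ on the circle. At least one of them falls in the interval.

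#### 3. Temperature chaos

Put $\gamma=|g(\beta)-g(\beta_p)|$. We show that, on any finite union of cells, sites $i$ and $j$ in cell columns $k$ and $k'$ satisfy

$$
\Big|\big[\langle S_iS_j\rangle_\beta\langle S_iS_j\rangle_{\beta_p}\big]\Big|
\le\frac{C}{\sqrt{1+\gamma|k-k'|}} . \tag{12}
$$

We may assume $k'\ge k+2$. Let $T$ be the set of $l$ with $k<l<k'$ for which $u_l$ lies strictly between $g(\beta)$ and $g(\beta_p)$. Then $|T|\ge\lfloor(k'-k-1)\gamma/6\rfloor$.

Fix $\theta$ and the coins outside $T$, and let $\mathbb E_T$ denote the average over $z_l=(-1)^{\eta_l}$, $l\in T$. For these walls,

$$
\operatorname{sgn}K_l(\beta)\operatorname{sgn}K_l(\beta_p)=z_l .
$$

By Eq. (10), the product of correlations in Eq. (12) is a linear combination of terms $GG'\prod_{l\in T}z_l$. Here $G,G'\in[0,1]$ are two-point functions of the ferromagnets at the two temperatures. The coefficients do not depend on these $z_l$, and their absolute values sum to at most one.

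Write $\partial_lF=\frac12(F|_{z_l=1}-F|_{z_l=-1})$. For each $l\in T$,

$$
\Big|\mathbb E_T\,GG'\prod_{l'\in T}z_{l'}\Big|
\le\mathbb E_T|\partial_l(GG')|
\le\mathbb E_T|\partial_lG|+\mathbb E_T|\partial_lG'| . \tag{13}
$$

The Griffiths inequality shows that $G$ increases with $|K_l|$. The sign of $\partial_lG$ is therefore independent of the other coins. The standard influence bound for monotone functions [16] follows from Bessel's inequality:

$$
\sum_{l\in T}\mathbb E_T|\partial_lG|=\sum_{l\in T}|\mathbb E_Tz_lG|\le\sqrt{|T|}.
$$

The same holds for $G'$. Averaging Eq. (13) over $l$ bounds its left-hand side by $2/\sqrt{|T|}$. Together with the trivial bound $1$, this proves Eq. (12).

Summing over sites gives Eq. (6). Since $|g(\beta)-g(\beta_p)|\ge c\min(1,|\beta-\beta_p|)$ for fixed $\beta_p$, we have also proved the implication from right to left in Eq. (7).

#### 4. Rigidity of blocks

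The remaining task is to establish order, although arbitrarily weak walls occur at every temperature. Equation (11) makes this possible by keeping weak walls far apart. We measure the strength of wall $k$ by

$$
d_k=|g(\beta)-a_k| .
$$

We generate each replica from the random-cluster representation of the terminal ferromagnet, with cluster weight $2$ and edge parameters $1-e^{-2|K|}$. Each open cluster receives an independent fair sign, which is the value of its spins $s_v$. The other spins are then drawn from their conditional distribution.

We use the FKG inequality, the domain Markov property and the maximality of wired boundary conditions [17]. We also use the fact that, given all other edges, an edge is open with probability between

$$
\tanh|K|\quad\text{and}\quad1-e^{-2|K|}. \tag{14}
$$

The symbols $\mathbb P$ and $\mathbb E$ refer to this representation at fixed $J$.

A *block* $B$ consists of all cells in some consecutive columns of the box. It has $|B|$ spins and contributes $R_B=N^{-1}\sum_{i\in B}S_iS_i'$ to the overlap. Its *internal walls* are those between two of its columns.

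**Lemma.** There is $\beta_0$, with $g(\beta_0)\ge1/2$, such that the following holds for each $\beta_p>\beta_0$ with some $q=q(\beta_p)>0$. Let $L\le M\le L^2$, and take independent replicas at $\beta_L$ and $\beta_p$, where $\beta_L\to\beta_p$. For each block and each replica there are an event $W_B$, determined by the open edges, and a sign $\zeta_B$, such that

$$
\mathbb P(W_B^c)\le o(1)+\sum_{k\text{ internal to }B}e^{-Md_k/64}. \tag{15}
$$

Here $d_k$ is evaluated at the temperature of the replica, and the error is uniform in $J$ and $B$. If each $K_k$ in the box has the same sign at both temperatures, then

$$
\mathbb E\left(\mathbf 1_{W_B\cap W_B'}\left|R_B-\zeta_B\zeta_B'\,q\frac{|B|}N\right|\right)\le e_L(J), \tag{16}
$$

where $e_L$ does not depend on $B$ and $[e_L]\to0$. If $B$ has at least $\sqrt L$ columns, then on $W_B$ the sign $\zeta_B$ is that of a cluster which meets $B$ and is selected by the open edges alone.

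The proof is in the Appendix.

#### 5. Ferromagnetic order near the Nishimori line

Fix $A\ge1$, and call $k\in\{1,\dots,L\}$ *close* if $|u_k-g(\beta_p)|<A/L$. By Eq. (11), there are at most $6A+1$ close walls.

Suppose that $|g(\beta_L)-g(\beta_p)|\le A/(2L)$. An active wall that is not close keeps its sign and has $d_k\ge|u_k-g(\beta_p)|/2$ at both temperatures. An inactive wall keeps its sign and has $d_k\ge1/2$. By Eq. (11), the total contribution of these two types to the sum in Eq. (15) is at most

$$
Le^{-M/128}+\kappa_A,\qquad
\kappa_A=2\sum_{j\ge0}e^{-(A+j/3)/128}. \tag{17}
$$

Note that $\kappa_A\to0$ as $A\to\infty$.

Now let $L|\beta_L-\beta_p|$ be bounded. Choose $A$ so large that the above condition holds and $\kappa_A\le1/8$. With $Q$-probability at least $2^{-6A-1}$, every close wall is inactive. Taking the whole box as $B$, we then have $\mathbb P(W_B\cap W_B')\ge1/2$ for large $L$. Equation (16) gives, for every $\epsilon>0$,

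$$
\liminf_{L\to\infty}\Big[\mathbb P\big(\big||R|-q\big|\le\epsilon\big)\Big]\ge2^{-6A-2}. \tag{18}
$$

In particular, $\liminf m_2(\beta_L,\beta_p)>0$. The argument applies along subsequences, so part (a) is proved.

For part (c), we again take the whole box as $B$, with $\beta_L=\beta_p$. Since each $u_k$ is uniform,

$$
\Big[\sum_ke^{-Md_k/64}\Big]\le Le^{-M/128}+\frac{128L}{M}\to0 .
$$

The lemma gives $|R|\to q$ in probability, and the distribution of $R$ is symmetric. This proves part (c).

#### 6. Support of the magnetization distribution

Let $\beta_L=\beta_p$ and $L\le M\le2L$. Equation (18) and symmetry give the two atoms in Eq. (8).

To bound the support, cut the box at all close walls. This produces at most $6A+2$ blocks. By Eq. (17), the events $W_B$ and $W_B'$ hold for all of them with probability at least $1-2\kappa_A-o(1)$. On these events, Eq. (16) gives $|R|\le q$ up to an error vanishing in probability. Letting $A\to\infty$ after $L\to\infty$ shows that $P_\infty$ is supported in $[-q,q]$.

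It remains to fill the interval. Choose $A$ with $\kappa_A\le e^{-\beta_p}/4$. Let $F_k$ be the event that $k$ is the only active close wall and $|u_k-g(\beta_p)|<1/(6L)$. These events are disjoint. For large $L$,

$$
Q(F_k)\ge\frac{2^{-6A-1}}{3L}. \tag{19}
$$

Take $\sqrt L\le k\le L-\sqrt L$, and let $B_1$ and $B_2$ be the blocks to the left and right of wall $k$. On $F_k$, Eq. (9) gives $|K_k|\le\beta_p/(6L)$. By Eq. (14), the whole wall is closed with probability at least $e^{-2M|K_k|}\ge e^{-\beta_p}$. With probability at least $e^{-\beta_p}/2$, it is closed and both $W_{B_1}$ and $W_{B_2}$ occur.

When this happens in both replicas, the four block signs belong to four different clusters and are independent and fair. With conditional probability $1/4$ we have $\zeta_{B_1}\zeta_{B_1}'=1$ and $\zeta_{B_2}\zeta_{B_2}'=-1$. Therefore, on $F_k$,

$$
\mathbb P\left(\left|R-q\Big(\frac{2k}L-1\Big)\right|\le\epsilon\right)
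\ge\frac{e^{-2\beta_p}}{16}-\frac{2e_L}{\epsilon}. \tag{20}
$$

Given a closed interval $I\subset(-q,q)$, average Eq. (20) over $F_k$ and sum over the $k$ with $q(2k/L-1)\in I$. There are $L|I|/(2q)+O(1)$ such values. The errors sum to at most $2[e_L]/\epsilon$, because the $F_k$ are disjoint. Letting $L\to\infty$ and then $\epsilon\to0$, we find from Eq. (19) that $P_\infty(I)\ge c|I|$. This completes the proof of Theorem 2.

### D. Higher dimensions

The minimal width is also attained in every dimension $d\ge3$, if we allow finite-range interactions and six spins per lattice site.

**Corollary.** For each $d\ge3$ there is a translation-invariant distribution $Q$ of bounded, finite-range couplings on $\mathbb Z^d\times\{1,\dots,6\}$ with the following property. In growing cubes with free boundaries, and for every $\beta_p>\beta_0$, we have $\liminf m_2(\beta_p,\beta_p)>0$. On the other hand, $m_2(\beta_N,\beta_p)\to0$ whenever $\sqrt N|\beta_N-\beta_p|\to\infty$.

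We use Stong's theorem [18]: there is a bijection $f:\mathbb Z^2\to\mathbb Z^d$ satisfying

$$
|f(v)-f(v')|\le C|v-v'|^{2/d}.
$$

Place the six spins of cell $v$ at $f(v)$, keeping their couplings. All bonds have bounded length. Let $\Omega$ be the preimage of a cube of side $\ell$, so that $N=6\ell^d$.

The set $\Omega$ contains a square of side $L\ge c\ell^{d/2}$ around the preimage of the center of the cube. Theorem 2(a) and Eq. (10) imply that the ferromagnet on this square satisfies

$$
\sum_{v,v'}[\langle s_vs_{v'}\rangle_{\beta_p}^2]\ge cL^4 .
$$

Enlarging the square to $\Omega$ increases these correlations by the Griffiths inequality. Hence $m_2(\beta_p,\beta_p)\ge c$ in the cube.

Next, tile $\mathbb Z^2$ by squares of side $\lceil\epsilon\ell^{d/2}\rceil$. The image of a tile has diameter at most $C\epsilon^{2/d}\ell$ for large $\ell$. All but a fraction $C\epsilon^{2/d}$ of the cells of $\Omega$ thus belong to tiles contained in $\Omega$. Averaging Eq. (12) over $i$ in each such tile, with $j$ fixed, gives

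$$
m_2(\beta,\beta_p)\le C\epsilon^{2/d}
+C\big(1+\epsilon\sqrt N\,|g(\beta)-g(\beta_p)|\big)^{-1/2}.
$$

The second assertion follows by letting $\ell\to\infty$ and then $\epsilon\to0$.

Both bounds are uniform in the position of the cube. We may therefore average the coupling distribution over translations in larger and larger cubes and take a weak limit point. This limit is translation invariant. It obeys the same bounds, since $m_2$ is the average of a bounded continuous function of finitely many couplings.

## III. Summary and discussion

We have found the limit to which correlated disorder of the form (1) can confine ferromagnetism to the NL. For ground-state energy $O(N)$, the width of the ferromagnetic region is at least of order $N^{-1/2}$ on average along the line. A conventional magnetization distribution forces a larger width, although the extra factor can diverge arbitrarily slowly. The layered model has the minimal width at low temperature, and it realizes both anomalies of Ref. [2] in two dimensions without any hypothesis.

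The example also shows why the anomalies are related. In a roughly square box, the temperatures at which walls change sign are spaced by order $1/L$. Each wall, having order $L$ bonds, changes its state over a temperature range of the same order. At a given temperature there is therefore a positive probability that some wall is undecided. The regions on its two sides then fluctuate relative to each other, and the random position of the wall spreads the magnetization over an interval. This mechanism does not assert a hierarchy of states of the Parisi type.

Several restrictions should be kept in mind. The couplings of the example have unequal magnitudes and are correlated along entire lines. The constant $\beta_0$ is not identified with a critical point, and part (b) concerns all limit points without claiming that they coincide. We have not determined whether the same behavior is possible for $\pm1$ couplings with rapidly decaying correlations.

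Theorem 1, by contrast, applies directly to the Edwards-Anderson model. If its overlap distribution has two delta peaks throughout an interval of temperatures, then temperature differences of order $N^{-1/2}$ leave the mean square overlap asymptotically unchanged, on average over that interval.

## Appendix: Proof of the lemma

### 1. Crossing probabilities

By Eq. (14), the random-cluster measure dominates independent percolation on the terminal lattice, with probability $t^2$ for vertical edges and $p_k=t^2\tanh(\beta d_k)$ on wall $k$. We first study this percolation on the whole plane. The resulting bounds for increasing events inside the box also hold for the random-cluster measure.

A strip $[a,b]$ of columns has width $b-a$ and contains walls $a,\dots,b-1$. The height of a rectangle is its number of rows. Fix a sufficiently large even integer $w_0$, and set

$$
w_{n+1}=w_n^2,\qquad h_n=w_n^3,\qquad\epsilon_n=w_n^{-100}.
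$$

Call wall $k$ *$n$-weak* if $d_k<w_n^{-2}$.

Choose $\beta_0\ge2$ so that, for all $\beta\ge\beta_0$, we have $g(\beta)\ge1/2$ and each edge outside the $0$-weak walls is closed with probability at most $w_0^{-200}$. Then $p_k\ge d_k/2$. Weak walls are active, so Eq. (11) shows that two $n$-weak walls are more than $w_n^2/6$ apart.

We prove the following by induction, uniformly in $J$ and $\beta\ge\beta_0$.

- **(Vert)** A rectangle of width $w_n/2$ and height $w_n^{20}$ has an open vertical crossing, except with probability $\epsilon_n$.
- **(Hor)** A rectangle of width at most $2w_n$ and height $h_n$, containing no $n$-weak wall, has an open horizontal crossing, except with probability $\epsilon_n$.

Both hold at $n=0$ by the choice of $\beta_0$. Assume that they hold up to scale $n$.

*Paths from a site.* Suppose that $[k,k+w_m]$ contains no $m$-weak wall for any $m\le n$. Consider the following crossings:

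$$
\begin{aligned}
&\text{horizontal in }[k,k+w_m]\times[y,y+h_m), &&m\le n,\\
&\text{vertical in }[k,k+w_m]\times[y,y+h_{m+1}), &&m<n .
\end{aligned} \tag{A1}
$$

The vertical crossing at scale $m$ meets the horizontal crossings at scales $m$ and $m+1$. Require in addition that every edge of $[k,k+w_0]\times[y,y+h_0)$ be open. Then $(k,y)$ is connected to column $k+w_n$ within $[k,k+w_n]\times[y,y+h_n)$. The failure probability is at most $\epsilon_0+2\sum_m\epsilon_m<1/8$. The mirror image of this construction gives paths to the left.

*Crossing a weak wall.* Let wall $k$ be $n$-weak. It is $m$-weak for every $m\le n$, so no other $m$-weak wall lies within distance $2w_m$. The preceding construction therefore applies to the left of $(k,y)$ and to the right of $(k+1,y)$. Call row $y$ *good* if both constructions succeed. This has probability at least $3/4$ and does not involve the edges of wall $k$.

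Consider a slab of height $2h_n$. By Markov's inequality, at least half of its lowest $h_n$ rows are good with probability at least $1/2$. One open edge of wall $k$ in a good row produces a crossing of $[k-w_n,k+1+w_n]$. The slab is thus crossed with probability at least

$$
\tfrac12(1-e^{-p_kh_n/2})\ge\tfrac1{16}\min(1,d_kh_n).
$$

A rectangle of height $h\ge2h_n$ contains at least $h/(4h_n)$ disjoint slabs. The probability that it has no such crossing is at most

$$
\exp\Big\{-\frac h{64}\min(h_n^{-1},d_k)\Big\}. \tag{A2}
$$

*Joining the crossings.* Let $B$ be a rectangle of width $w\ge w_n$ and height $h\in[2h_n,w_n^{20}]$. Define $W_B$ as the event that every substrip of $B$ of width $w_n/2$ is crossed vertically and every substrip of width $w_n$ is crossed horizontally. A crossing counted in Eq. (A2) crosses every substrip of width $w_n$ containing that wall. Hence $W_B$ fails with probability at most

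$$
2w\epsilon_n+\sum_{n\text{-weak }k\text{ in }B}
\exp\Big\{-\frac h{64}\min(h_n^{-1},d_k)\Big\}. \tag{A3}
$$

Consecutive substrips of width $w_n$ share a substrip of width $w_n/2$, whose vertical crossing meets their horizontal crossings. On $W_B$, all these crossings therefore belong to one cluster, which crosses $B$ horizontally. We call it the *main cluster*.

*The next scale.* Take a rectangle as in (Hor) at scale $n+1$, and divide it into $w_n$ slabs of height $w_n^5$. Its walls have $d_k\ge w_n^{-4}$. By Eq. (A3), each slab fails to be crossed with probability at most

$$
4w_n^2\epsilon_n+2w_n^2e^{-w_n/64}\le\tfrac12 .
$$

If the width is less than $w_n$, the same bound follows directly from (Hor) or Eq. (A2). The slabs are independent, so the rectangle fails with probability at most $2^{-w_n}\le\epsilon_{n+1}$.

For (Vert), a strip of width $w_n^2/2$ contains at most four $n$-weak walls. It thus contains at least $w_n/2$ disjoint substrips of width $w_n/2$ without such a wall. In each, stack vertical crossings of height $w_n^{20}$ that overlap in $h_n$ rows, and join them by horizontal crossings in the overlaps. This reaches height $w_{n+1}^{20}=w_n^{40}$, except with probability at most $2w_n^{40}\epsilon_n\le1/2$. All the substrips fail with probability at most $2^{-w_n/2}\le\epsilon_{n+1}$. The induction is complete.

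For the box in the lemma, choose $n$ with $L^{1/8}\le w_n<L^{1/4}$. For large $L$ we have $2h_n\le M\le w_n^{20}$ and $M/h_n\ge L^{1/4}$. Equation (A3) now gives Eq. (15) for blocks with at least $\sqrt L$ columns. We let $\zeta_B$ be the sign of the main cluster on $W_B$, and $1$ otherwise.

For narrower blocks, take $W_B$ to be the sure event and $\zeta_B=1$. Both claims are then immediate.

### 2. Spins in a block

Fix a scale $r$, and let $L$ be large enough that $n\ge r$. For $v=(k,y)$, put

$$
D_v=[k-w_r,k+w_r]\times[y-2h_r,y+2h_r].
$$

Let $\chi_v$ be the indicator that $v$ is connected to the boundary of $D_v$. Its mean under the wired measure on $D_v$ is denoted by $\rho_k^{(r)}$. This is the magnetization at $v$ with plus boundary conditions, and it decreases to a limit $\rho_k$ as $r\to\infty$.

Call $v\in B$ *regular* if

- $[k-w_n,k+w_n]\times[y-2h_n,y+2h_n]$ lies in $B$, and
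- $[k-w_m,k+w_m]$ contains no $m$-weak wall for $r\le m\le n$.

There are at most $1+6L/w_m^2$ walls in the box that are $m$-weak, and each excludes $2w_m$ columns. The number of irregular terminals is therefore at most $(C/w_r+o(1))LM$.

For regular $v$, let $O_v$ be the event that the crossings (A1) occur for $m\ge r$ and that an open circuit in $D_v$ surrounds

$$
(k-w_r/2,k+w_r/2)\times(y-h_r,y+h_r).
$$

Four crossings at scale $r$ produce such a circuit, so $\mathbb P(O_v^c)\le7\epsilon_r$.

Every such circuit meets the horizontal crossing at scale $r$, and hence is connected to the boundary of $D_v$. On $W_B$, the horizontal crossing at scale $n$ belongs to the main cluster. On $O_v\cap W_B$, therefore, $\chi_v=1$ implies $s_v=\zeta_B$. Consequently,

$$
s_v-\zeta_B\rho_k^{(r)}=\zeta_B(\chi_v-\rho_k^{(r)})+s_v(1-\chi_v). \tag{A4}
$$

Condition on the outermost such circuit. The measure inside it is wired, and $v$ is connected to it with probability at least $\rho_k^{(r)}$. Together with the maximality of wired boundary conditions, this gives

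$$
\rho_k^{(r)}-14\epsilon_r\le\mathbb E\chi_v\le\rho_k^{(r)} .
$$

For regular $v,v'$ with disjoint $D_v,D_{v'}$, the FKG inequality and the same maximality give

$$
\mathbb E\chi_v\,\mathbb E\chi_{v'}\le\mathbb E(\chi_v\chi_{v'})\le\rho_k^{(r)}\rho_{k'}^{(r)} .
$$

It follows that

$$
\big|\mathbb E\{(\chi_v-\rho_k^{(r)})(\chi_{v'}-\rho_{k'}^{(r)})\}\big|\le C\epsilon_r .
$$

Also, $\mathbb E\{s_v(1-\chi_v)s_{v'}(1-\chi_{v'})\}=0$, because the two sites lie in different clusters when both indicators vanish.

We apply the Cauchy-Schwarz inequality to the sums of the two terms in Eq. (A4), and bound irregular sites and failures of $O_v$ trivially. For any deterministic $|b_v|\le1$, this yields

$$
\mathbb E\left(\mathbf 1_{W_B}\Big|\frac1N\sum_{v\in B}b_v(s_v-\zeta_B\rho_k^{(r)})\Big|\right)
\le\frac C{w_r}+o(1). \tag{A5}
$$

At fixed $r$, the error is uniform in $J$, $B$, $b$ and $\beta\ge\beta_0$.

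The quantity $\rho_k^{(r)}$ is a continuous function of $\beta$ and finitely many $a_l\in[0,1]$. Thus $\rho_k^{(r)}(\beta_L)-\rho_k^{(r)}(\beta_p)\to0$ uniformly. At $\beta_p$, stationarity gives

$$
\Big[\frac1L\sum_{k=1}^L|\rho_k^{(r)}-\rho_k|\Big]=[\rho_1^{(r)}-\rho_1],
$$

which tends to zero as $r\to\infty$. For either replica, we may therefore replace $\rho_k^{(r)}$ in Eq. (A5) by $\rho_k(\beta_p)$. The supremum of the resulting left-hand side over $B$ and $b$ has a $Q$-average that tends to zero as $L\to\infty$.

### 3. The overlap

For a site $i$ in cell $(k,y)$, define

$$
\mu_i=\alpha_i\xi_k\rho_k+\alpha_i'\xi_{k'}\rho_{k'},
$$

where $k'$ is the column of $v'$ in Eq. (10). All quantities are evaluated at $\beta_p$ on the infinite lattice. Under the sign assumption of the lemma, both replicas have the same $\xi_k$ in the box.

Given the terminals, the differences between the spins and their conditional means (10) are centered and independent between cells. Their sum with bounded weights has mean absolute value $O(\sqrt N)$. The boundary cells of a block contribute $O(L+M)$, and the coefficients in Eq. (10) converge uniformly as $\beta_L\to\beta_p$. The preceding subsection therefore gives, for either replica,

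$$
\left[\sup_{B,\ |b_i|\le1}\mathbb E\left(\mathbf 1_{W_B}
\Big|\frac1N\sum_{i\in B}b_i(S_i-\zeta_B\mu_i)\Big|\right)\right]\to0 . \tag{A6}
$$

Now write

$$
NR_B=\sum_{i\in B}S_i'(S_i-\zeta_B\mu_i)
+\zeta_B\sum_{i\in B}\mu_i(S_i'-\zeta_B'\mu_i)
+\zeta_B\zeta_B'\sum_{i\in B}\mu_i^2 .
$$

Equation (A6) controls the first sum after conditioning on the second replica. It controls the second sum directly, since $|\mu_i|\le1$.

The value of $\mu_i^2$ depends on the signs $\xi$ only through $\operatorname{sgn}K_k$. Its sum over a cell is therefore a bounded stationary ergodic sequence in $k$, independent of $y$. Define

$$
q=\frac16\sum_{i\text{ in one cell}}[\mu_i^2].
$$

The ergodic theorem gives $N^{-1}\sum_{i\in B}\mu_i^2-q|B|/N\to0$ almost surely. The convergence is uniform over blocks, since each block sum is a difference of two partial sums. Bounded convergence now proves Eq. (16).

Finally, we check that $q>0$. With $Q$-probability at least $1-\sum_m2/w_m\ge1/2$, the strip $[1,1+w_m]$ contains no $m$-weak wall for any $m$. The construction (A1) then connects $(1,y)$ to infinity with probability at least $7/8$, so $\rho_1\ge7/8$. Since $\mu_i^2=\rho_1^2$ at this terminal,

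$$
q\ge\frac16\cdot\frac12\cdot\Big(\frac78\Big)^2>0 .
$$

This completes the proof of the lemma.
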